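\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\NMD}{\textup{\textsc{ExactNMD}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cof}{cof}

\title{A Complexity Trichotomy for \\ Exact Nonlinear Matrix Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a matrix $X$ and a rank $r$, exact nonlinear matrix decomposition with a function $f$ asks for a matrix $Y$ of rank at most $r$ such that $X=f(Y)$ entrywise. Gillis, Saha, Sicilia and Vandaele recently solved this problem in polynomial time for fixed $r$ when $f(t)=|t|^k$. We determine its complexity for every continuous semialgebraic $f$. There are three possibilities: the problem is fixed-parameter tractable (FPT) in $r$; it is polynomial for each fixed $r$ but W[1]-hard; or it is NP-hard for every sufficiently large fixed $r$. Which one occurs depends on the components of the curve $f(s)=f(t)$ that have genus zero and at most two places at infinity. In particular, a nonconstant piecewise linear model is FPT if $f$ is strictly monotone or a strictly monotone function of $|t-c|$, and it is NP-hard at a fixed rank otherwise. Thus the modulus model becomes NP-hard as soon as one of its two slopes is perturbed. We also show that the problem is FPT for analytic activations such as GELU, SiLU and Mish, given the preimages of the entries of $X$.
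\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian elimination decides whether a matrix $X\in\R^{m\times n}$ can be written as $WH$ with $W\in\R^{m\times r}$ and $H\in\R^{r\times n}$. Most variants of this question are NP-hard. Since $r$ is small in applications, it matters how the difficulty depends on $r$, and here the variants differ. Exact nonnegative matrix factorization is NP-hard~\cite{vavasis} and polynomial for fixed $r$, but the exponent must grow with $r$ under the exponential time hypothesis (ETH)~\cite{arora}. Matrix completion is NP-hard at a fixed rank~\cite{peeters}; see~\cite{ganian} for other parameterizations.

A nonlinear matrix decomposition (NMD) has the form $X\approx f(WH)$, where $f:\R\to\R$ acts on each entry. Saul~\cite{saul} proposed the ReLU model $f(t)=\max(0,t)$ for sparse data. The choice $f(t)=t^2$ leads to the square root rank~\cite{fawzi}. Awari, Gillis and Vandaele~\cite{awari} treat these two models together with the min-max and modulus models, by a method designed to accommodate further functions. The function $f$ is thus a modelling choice, and one would like to know what each choice costs.

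Gillis, Saha, Sicilia and Vandaele~\cite{GSSV} answered this question for the powers $f(t)=|t|^k$. They proved that the exact problem is strongly NP-hard, that it is polynomial for fixed $r$, and that it is fixed-parameter tractable (FPT) in $r$ on generic inputs. Their algorithm uses a special feature of the modulus: the constraint $|w^\top h|=x$ is linear in $ww^\top$. They ask under which conditions other NMDs are tractable. Some condition is needed, since the discontinuous function $f=\operatorname{sign}$ gives the sign rank, which is hard at rank three~\cite{BK}. We are not aware of an earlier criterion that separates the easy functions from the hard ones.

\subsection{Contribution of the paper}\label{sec:contrib}

Let $\A$ be the field of real algebraic numbers. We call $f:\R\to\R$ \emph{admissible} if it is continuous and semialgebraic over $\A$. Every continuous piecewise polynomial function with finitely many pieces and rational data is admissible. The problem \NMD$(f)$ asks whether $X=f(Y)$ for some real matrix $Y$ of rank at most $r$. We classify its worst-case complexity for all admissible $f$.

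The classification rests on one definition. Let $p$ and $q$ be two functions of $u\in\R$ that belong to the same one of the three algebras
\[
\R[u],\qquad \R[e^u,e^{-u}],\qquad \R[\cos u,\sin u],
\]
and let
\begin{equation}\label{eq:S}
S=\{u\in\R : f(p(u))=f(q(u))\}.
\end{equation}
The pair $(p,q)$ is a \emph{partial symmetry} of $f$ if $S$ has nonempty interior and $S\neq\R$. A partial symmetry is \emph{strong} if $p,q\in\R[u]$ or if $\R\setminus S$ is bounded. Our main result, Theorem~\ref{thm:main}, is the following.
\begin{enumerate}
\item If $f$ has no partial symmetry, then \NMD$(f)$ is FPT in $r$, with a number of operations linear in $mn$.
\item If $f$ has a partial symmetry but no strong one, then \NMD$(f)$ is polynomial for each fixed $r$ and W[1]-hard in $r$.
\item If $f$ has a strong partial symmetry, then \NMD$(f)$ is NP-hard for every sufficiently large fixed $r$.
\end{enumerate}
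All three cases occur, even among functions that look alike. The convex functions
\begin{equation}\label{eq:fk}
f_k(t)=\begin{cases} t^2, & t\geq0,\\ |t|+|t|^k, & t<0,\end{cases}\qquad k=1,2,3,
\end{equation}
belong to three different classes. The reason is that the equation $f_k(s)=f_k(t)$ with $s>0>t$ describes an arc of a parabola, of a hyperbola and of an elliptic curve, respectively.

Table~\ref{tab:main} places the usual models. Its first row includes the power models of~\cite{GSSV}, without a genericity assumption. The algorithm of that row also applies to transcendental analytic functions such as GELU, SiLU and Mish (Corollary~\ref{cor:analytic}).

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|l}
Partial symmetries & \NMD$(f)$ & Examples\\ \hline
none & FPT in $r$ & injective $f$, polynomials, $|t|^k$, $f_3$\\
some, none strong & polynomial for fixed $r$, W[1]-hard & $f_2$\\
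a strong one & NP-hard for a fixed $r$ & $\max(t,-\alpha t)$, ReLU, min-max, $f_1$
\end{tabular}
\caption{The three classes. In the last row, $\alpha\neq1$ is any positive rational number.}
\label{tab:main}
\end{table}

\subsection{Proof overview and algorithmic ideas}

\paragraph{Hardness.} A strong partial symmetry yields arbitrarily large matrices $A$ and $B$ of bounded rank such that $f(A)$ and $f(B)$ differ exactly on the diagonal. For ReLU, Saul's rank-three decomposition of the identity matrix~\cite{saul} is an example. Such a pair lets one row constrain one column while leaving all other columns free, and this is enough to encode clauses. A partial symmetry that is not strong gives a triangular pattern, which is enough to encode cliques. The main difficulty is to exclude unintended solutions, because it may be that no entry of $X$ determines its preimage. We do this by bordering the instance with generic singular matrices, which we show to be determined by their images under $f$, up to signs when $f$ is even.

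\paragraph{Algorithms.} The two patterns above are the co-matchings and semi-ladders of Fabia\'nski, Pilipczuk, Siebertz and Toru\'nczyk~\cite{FPST}, who relate the former to a Helly property and use the latter to analyze progressive algorithms on graphs. We show that the enumeration scheme of~\cite{GSSV} works whenever co-matchings have bounded order, and that a progressive version is FPT whenever semi-ladders do.

It remains to show that large patterns come only from partial symmetries. From such patterns we extract a morphism from a product of two varieties to a component of the curve $f(s)=f(t)$, and this morphism depends on both factors. An argument in the spirit of the de Franchis theorem shows that the component has genus zero and at most two places at infinity. These are the exceptional curves of Siegel's theorem on integral points, which also govern the Diophantine equation $f(x)=g(y)$~\cite{BT}. The real forms that arise are the line, the hyperbola and the circle, and they account for the three algebras above.

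\subsection{Outline and notation of the paper}

Section~\ref{sec:hard} contains the reductions and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:main} combines them and works out the examples, and Section~\ref{sec:concl} concludes. Two lemmas are proved in the appendix.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $e_k$ for the $k$th unit vector, and $A(I,J)$ for a submatrix, with a colon standing for all indices. The \emph{fibers} of $f$ are the sets $f^{-1}(x)$. We call $f$ \emph{flat} if it is constant on some open interval. If an admissible $f$ is not flat, its fibers are finite and of bounded size. All constants may depend on $f$, and $F$ denotes a computable function that may change from line to line. We use the standard facts on semialgebraic sets, namely cell decomposition, dimension, quantifier elimination and the transfer principle~\cite{BPR,vdD}.

\section{Hardness of ExactNMD}\label{sec:hard}

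The decision problem is as follows.

\medskip\noindent
\fbox{\begin{minipage}{0.98\textwidth}\NMD$(f)$.

\emph{Given:} a matrix $X\in\A^{m\times n}$ and a positive integer $r$.

\emph{Question:} is there $Y\in\R^{m\times n}$ with $\rank(Y)\leq r$ and $f(Y)=X$?
\end{minipage}}
\medskip

Algebraic numbers are encoded by a minimal polynomial and an isolating interval. We call a construction \emph{efficient} if, on an input of size $N$, it uses $F(r)N^{\cO(1)}$ bit operations and produces numbers of degree at most $F(r)$. The exponent must not depend on $r$.

After the explicit Lemma~\ref{lem:gadget}, our reduction consists of a bounded number of rounds of two efficient operations. The first is to evaluate a semialgebraic map that depends only on $r$. The second is a \emph{generic choice}: we pick a rational point of an open box that avoids $F(r)N^{\cO(1)}$ bad sets, each of which has empty interior and belongs to a semialgebraic family that depends only on $r$. To find such a point, fix its coordinates one at a time. For each bad set, at most $F(r)$ values of the next coordinate leave a slice with nonempty interior. Hence one of $F(r)N^{\cO(1)}$ equally spaced values works for all of them. Quantifier elimination, performed once for the family, reduces each check to evaluating the signs of fixed polynomials.

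Throughout this section, $f$ is admissible and has a partial symmetry. Then $f$ is not constant. It is not injective either, since otherwise $p=q$ on an interval and hence on $\R$. We set
\[
\Lambda=[0,1]\ \text{ if $f$ is flat},\qquad \Lambda=\{0,1\}\ \text{ otherwise}.
\]

\subsection{Two gadgets}

The first gadget connects a row to a column.

\begin{lemma}\label{lem:gadget}
There is a constant $d$ such that, in time polynomial in $N$, one can compute an $N\times N$ matrix $A$, as a product with inner dimension $d$, and vectors $\beta_i,\gamma_j\in\A^d$ for $i,j\in[N]$, all over a fixed number field, with the following properties. The first coordinate of each $\beta_i$ is $1$, and $D_{ij}=\beta_i^\top\gamma_j$ satisfies
\begin{align}
f(A_{ij}+D_{ij})&=f(A_{ij}) &&\text{for } i<j, \label{eq:G1}\\
f(A_{ii}+\lambda D_{ii})&\neq f(A_{ii}) &&\text{for all $i$ and all } \lambda\in\Lambda\setminus\{0\}. \label{eq:G2}
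\end{align}
If $f$ has a strong partial symmetry, then \eqref{eq:G1} holds for all $i\neq j$. If $f$ is flat, then $\beta_i$ and $\gamma_j$ do not depend on $i$ and $j$.
\end{lemma}

\begin{proof}
Suppose that $f$ is flat. At an endpoint of a maximal interval of constancy, we find an affine map $p(u)=c+\theta u$ such that $f(p(u))=f(c)$ on $[-1,0]$ and $f(p(u))\neq f(c)$ on $(0,1]$. Take $A_{ij}=p(-(i-j)^2/N^2)$ and $D_{ij}=\theta/N^2$.

Otherwise, let $(p,q)$ be a partial symmetry, strong if possible. For fixed degrees, this is a semialgebraic condition on the coefficients, so we may take them in $\A$. We set $A_{ij}=p(u_{ij})$ and $D_{ij}=q(u_{ij})-p(u_{ij})$, with $u_{ij}$ chosen as follows. Note that translations and reflections of $u$ preserve the three algebras.

If $(p,q)$ is strong and not polynomial, then it is exponential, since a nonempty periodic set is unbounded. Translate so that $0\notin S$, and choose $\eta$ with $e^\eta\in\Z$ and $\R\setminus S\subset(-\eta,\eta)$. Take $u_{ij}=\eta(i-j)$.

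In the remaining cases, we use that $S$ is a closed, locally finite union of points and intervals. After moving an endpoint to $0$ and possibly reflecting, we have $[-\theta,0]\subset S$ and $(0,\theta]\cap S=\emptyset$ for a rational $\theta>0$. If $p,q$ are polynomials, take $u_{ij}=\theta(1-(i-j)^2)/N^2$. If not, take $u_{ij}=\eta(1+i-j)$, where $e^\eta=1+\theta/N$ in the exponential case and $\eta=2\arctan(\theta/(2N))$ in the trigonometric case, so that $0<\eta\leq\theta/N$.

In each case $u_{ii}\notin S$, and $u_{ij}\in S$ at the required positions. Moreover, $A_{ij}$ and $D_{ij}$ are explicit sums of boundedly many products of a function of $i$ and a function of $j$. This gives the factorizations. Finally, prepend a coordinate $1$ to each $\beta_i$ and a coordinate $0$ to each $\gamma_j$.
\end{proof}

The second gadget restricts a single unknown $z\in\R^e$. A \emph{test} on $z$ is an equation $f(o+g^\top z)=x$, with \emph{direction} $g$ and \emph{offset} $o$.

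There are $\tau_0>0$ and a bounded semialgebraic function $o(\cdot)$ on $(-\tau_0,\tau_0)$ such that
\[
f(o(\tau)+\tau)=f(o(\tau)).
\]
Indeed, if $f$ is flat, let $o$ be an interior point of an interval of constancy. Otherwise $f$ has a strict local extremum $t_*$ and is strictly monotone on either side near it. We then let $o(\tau)$ be the unique solution between $t_*-\tau$ and $t_*$.

Given a pair of vectors $(z^0,z^1)$ and a sufficiently small $g$, the \emph{standard test} in direction $g$ is
\begin{equation}\label{eq:std}
f\big(o(\tau)+g^\top(z-z^0)\big)=f(o(\tau)),\qquad \tau=g^\top(z^1-z^0).
\end{equation}
Both $z^0$ and $z^1$ pass it.

\begin{lemma}\label{lem:tests}
Consider a list of pairs $(z^0,z^1)$ in $\A^e$, with $e$ fixed. If $f$ is flat, assume that all nonzero differences $z^1-z^0$ are equal. One can efficiently find $2e$ directions and, for each pair, one test in each direction, such that $z^0$ and $z^1$ pass these tests and every vector passing them equals $(1-\lambda)z^0+\lambda z^1$ for some $\lambda\in\Lambda$.
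\end{lemma}

\begin{proof}
Translations only change the offsets, so let $z^0=0$ and $z^1=\delta$.

\emph{Flat case.} Some fiber has at least two points and is bounded on one side. If $f$ is monotone, take a maximal interval of constancy. If not, infinitely many values are taken at least twice, and only finitely many fibers are infinite. Let $o_*$ be the least or greatest point of such a fiber, and let $o_*+\tau$ be another of its points. The equation $f(o_*+\tau y)=f(o_*)$ holds for $y\in\{0,1\}$ and implies $y\geq0$. Choose coordinates in which the common nonzero difference is $e_1$. Apply this test to $y=\pm z_k$ for $k\geq2$, to $y=z_1$, and to $y=1-z_1$ if $\delta\neq0$ or $y=-z_1$ if $\delta=0$.

\emph{Finite fibers.} The set of $(\lambda,\tau)$ with $\tau\neq0$ and
\begin{equation}\label{eq:lam}
f(o(\tau)+\lambda\tau)=f(o(\tau))
\end{equation}
is finite over each $\tau$, so it has dimension at most one. Hence only finitely many $\lambda$ satisfy \eqref{eq:lam} for infinitely many $\tau$. For a fixed $\lambda\notin\{0,1\}$, equation \eqref{eq:lam} fails for all small $\tau\neq0$, because $f$ takes each value at most twice near $t_*$. After decreasing $\tau_0$, every $\lambda\notin\{0,1\}$ therefore satisfies \eqref{eq:lam} for only finitely many $\tau$.

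Take a box of directions $g$ on which $|g^\top\delta|<\tau_0$ for all pairs. Fix a pair and $z\notin\{0,\delta\}$. The set of $g$ for which $z$ passes \eqref{eq:std} has dimension at most $e-1$. Indeed, if $z=\lambda\delta$, it lies in finitely many hyperplanes. If $z\notin\R\delta$, it has finite intersection with every line on which $g^\top\delta$ is constant and $g^\top z$ varies. The tuples of $2e$ directions whose standard tests are all passed by some $z\notin\{0,\delta\}$ thus form a set of dimension at most $e+2e(e-1)<2e^2$. A generic choice avoids this set for every pair.
\end{proof}

\subsection{Removing the offsets}

Both gadgets add known offsets to an unknown low-rank matrix. We now show that \NMD$(f)$ can simulate such offsets. A \emph{system} with parameters $(a_0,b,L)$ has unknowns $w_i,h_j\in\R^b$ and consists of:
\begin{itemize}
\item the equations $f(\Omega_{ij}+w_i^\top h_j)=X_{ij}$ for all $i,j$, where $\Omega$ is given as a product with inner dimension $a_0$;
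\item at most $L$ tests on each $w_i$, whose directions do not depend on $i$, and at most $L$ tests on each $h_j$, whose directions do not depend on $j$;
\item two \emph{marked values}, possibly equal, for each coordinate of each unknown.
\end{itemize}
A solution must satisfy the equations and the tests. It is \emph{marked} if, in addition, all its coordinates take marked values.

\begin{theorem}\label{thm:system}
Given a system and $r\geq a_0+2L+9b+5$, one can efficiently construct a matrix $\widehat X$ such that:
\begin{enumerate}
\item[(i)] if the system has a marked solution, then $(\widehat X,r)$ is a yes-instance of \NMD$(f)$;
\item[(ii)] if $(\widehat X,r)$ is a yes-instance, then the system has a solution.
\end{enumerate}
\end{theorem}

The proof needs matrices that can be recovered from their images under $f$. Call a value $x\neq f(0)$ of $f$ \emph{regular} if the preimage of some open interval around $x$ is a finite disjoint union of intervals, each mapped onto it by $f$ as an analytic diffeomorphism. All but finitely many values of $f$ are regular.

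Choose a rational $\omega_0$ such that $f(\omega_0)$ is regular and, unless $f$ is even, $f(-\omega_0)\neq f(\omega_0)$. These are open conditions. If no real point satisfied them, the continuous function $f(t)-f(-t)$ would take finitely many values, and $f$ would be even. Let $\omega_+$ and $\omega_-$ be points of largest and smallest absolute value in the fiber containing $\omega_0$. All three numbers are nonzero. Define
\[
\Pi=\begin{pmatrix}
\omega_+&\omega_-&\omega_0&\omega_0\\
\omega_0&\omega_+&\omega_-&\omega_0\\
\omega_0&\omega_0&\omega_+&\omega_-\\
\omega_-&\omega_0&\omega_0&\omega_+
\end{pmatrix}.
\]
Fix a small rational $\rho$ with $0<\rho<|\omega_-|$. For $t$ within $\rho$ of any one of $\omega_0,\omega_+,\omega_-$, the solutions of $f(s)=f(t)$ are then $s=\varphi(t)$, where $\varphi$ ranges over finitely many analytic semialgebraic functions with nowhere vanishing derivative. We call these functions the \emph{branches}.

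\begin{lemma}\label{lem:rigid}
Assign a type in $[4]$ to each row and each column of the $n\times n$ matrices, so that every type occurs among the rows and among the columns. There is a proper algebraic subset $\mathcal E$ of the singular matrices, containing those with a vanishing minor of order $n-1$, with the following property. Let $M\notin\mathcal E$ be singular, with each entry within $\rho$ of the entry of $\Pi$ given by its types. If $B$ is singular and $f(B)=f(M)$, then $B_{ij}=\lambda_i\mu_jM_{ij}$ with $\lambda_i,\mu_j\in\{\pm1\}$. If $f$ is not even, then $B=M$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:system}]
\textbf{Step 1: Turning the tests into rows and columns.}
A test on $w_i$ in direction $g$ has the form of an equation with $h_j=g$. For each such direction, add a column to $\Omega$ and to $X$, containing the offsets and the right-hand sides, and call $g$ its \emph{prescribed vector}. Add rows in the same way for the tests on the $h_j$.

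A \emph{column frame} is a group of $b$ columns with prescribed vectors $t_1e_1,\dots,t_be_b$, where the parameters $t_k>0$ are small. In each existing row, its $k$th column carries the standard test for the marked values of the $k$th coordinate. A \emph{row frame}, with parameters $s_k>0$, is defined symmetrically. Add two column frames for the original rows and two row frames for the original columns, each with its own parameters. Where an added row with prescribed vector $w$ meets an added column with prescribed vector $h$, use the offset $\omega_0-w^\top h$ and the right-hand side $f(\omega_0)$. Call the resulting matrices $\Omega_1$ and $X_1$.

A marked solution, together with the prescribed vectors, gives a matrix $Z$ with
\begin{equation}\label{eq:Z}
f(\Omega_1+Z)=X_1,\qquad \rank(Z)\leq b.
\end{equation}
Conversely, we claim that for generic parameters any such $Z$ gives a solution of the system. At an added row and an added column, the entry of $Z$ is $w^\top h+\Delta_{wh}$, where $\Delta_{wh}$ lies in the fixed finite set $f^{-1}(f(\omega_0))-\omega_0$. Take a row frame that does not contain this row and a column frame that does not contain this column. The corresponding minor of $Z$ of order $b+1$ is
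\[
\det\left(\begin{pmatrix}\diag(s)\diag(t)&\diag(s)h\\ w^\top\diag(t)&w^\top h\end{pmatrix}+\Delta\right),
\]
with finitely many possibilities for the matrix $\Delta$. For each of them, the coefficient of $\prod_k s_kt_k$ in this polynomial is
\[
\det\begin{pmatrix}I_b&h\\ w^\top&w^\top h+\Delta_{wh}\end{pmatrix}=\Delta_{wh}.
\]
Fix the parameters generically, so that all these minors are nonzero whenever $\Delta_{wh}\neq0$. Then \eqref{eq:Z} forces every $\Delta_{wh}$ to vanish. The prescribed vectors span $\R^b$ on both sides. After a change of basis, a factorization of $Z$ with inner dimension $b$ therefore assigns to the added rows and columns their prescribed vectors. Its other vectors solve the system.

\medskip\noindent
\textbf{Step 2: Reserving $b$ units of rank.}
Regard the coordinates of the prescribed vectors as marked. Add two further row frames $R_1,R_2$ and two further column frames $C_1,C_2$, whose parameters are chosen in Step~3. Where a new row $w$ meets a new column $h$, use this time the offset $\omega_0$ and the right-hand side $f(\omega_0+w^\top h)$. We keep the parameters so small that $|w^\top h|<\rho$. Call the resulting matrices $\Omega_2$ and $X_2$. With $\mathbf 1$ denoting the all-ones matrix, we have
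\[
\Omega_2-\omega_0\mathbf 1=\begin{pmatrix}U'V'&\Omega'\\ \Omega''&0\end{pmatrix}
=\begin{pmatrix}U'&\Omega'&0\\0&0&I_{2b}\end{pmatrix}
\begin{pmatrix}V'&0\\0&I_{2b}\\ \Omega''&0\end{pmatrix},
\]
where $U'V'=\Omega_1-\omega_0\mathbf 1$ has inner dimension at most $a_0+1+2(L+2b)$. Prepend $e_1\in\R^4$ to each row of the left factor and $\Pi(:,3)$ to each column of the right factor, and pad with zeros. This gives $\Omega_2=UV$ with inner dimension $a=r-b$. The entries of $U$ and $V$ are bounded uniformly in the new parameters. The rows $U(R_1\cup R_2,:)$ and the columns $V(:,C_1\cup C_2)$ do not depend on these parameters.

\medskip\noindent
\textbf{Step 3: Adding anchors.}
Give type $1$ to all existing rows and type $3$ to all existing columns. Add a set $I^+$ of $a+1$ \emph{anchor rows} to $U$ and a set $J^+$ of $a+1$ \emph{anchor columns} to $V$, with types $1,2,3,4,1,2,\dots$. Let $I$ and $J$ consist of the first $a$ of them. An anchor row of type $k$ ranges over a small box around $(e_k,0)$, and an anchor column of type $k$ over a small box around $(\Pi(:,k),0)$.

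Let $\widehat\Omega$ be the product of the enlarged factors. It has rank at most $a$ and contains $\Omega_2$. Take the boxes so small that each entry in an anchor row or column is within $\rho$ of the entry of $\Pi$ given by its types. Define $\widehat X$ to be $f(\widehat\Omega)$ on the anchor rows and columns, and $X_2$ elsewhere.

We choose the anchors and the parameters of Step~2 generically, so that the following two properties hold, along with their versions for the transposed matrices.
\begin{enumerate}
\item[(A)] For each row $i\notin I$, the singular matrix $\widehat\Omega(I\cup\{i\},J^+)$ lies outside the set $\mathcal E$ of Lemma~\ref{lem:rigid}.
\item[(B)] Let $f(Y)=\widehat X$, $\alpha\in\{1,2\}$, $R\subset I^+\cup R_{3-\alpha}$ and $C\subset J^+$. If $Y(R,C)$ is square and nonsingular, then so is $Y(R\cup R_\alpha,C\cup C_\alpha)$.
\end{enumerate}
We must check that the bad sets have empty interior. For (A), fix the nonzero vector $u^\top$ of row $i$. Every singular matrix of order $a+1$ with a nonzero last row can be written as $\binom{P}{u^\top}Q$ with $P\in\R^{a\times a}$ and $Q\in\R^{a\times(a+1)}$. So the pairs $(P,Q)$ that are mapped into $\mathcal E$ form a proper algebraic set.

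For (B), fix everything except the parameters $s$ of $R_\alpha$. In $\widehat X(R\cup R_\alpha,C\cup C_\alpha)$, all entries have finite fibers, and only the $b$ diagonal entries of the block $R_\alpha\times C_\alpha$ depend on $s$. For each of the finitely many choices of the other entries of $Y$ in this submatrix, the determinant is a polynomial in these $b$ entries. The coefficient of their product is $\pm\det Y(R,C)\neq0$. The $b$ entries equal $\varphi_k(\omega_0+s_kt_k)$ for some branches $\varphi_k$, and this is a local diffeomorphism in $s$. Hence the determinant vanishes only on a set of $s$ with empty interior.

\medskip\noindent
\textbf{Step 4: Correctness.}
A marked solution gives $Z$ of rank at most $b$ with $f(\Omega_2+Z)=X_2$. Extend $Z$ by zeros on the anchors. Then $Y=\widehat\Omega+Z$ proves (i).

For (ii), let $f(Y)=\widehat X$ with $\rank(Y)\leq r=a+b$. By (B) with $\alpha=2$,
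\begin{equation}\label{eq:ranka}
\rank Y(I^+\cup R_1,J^+)\leq a.
\end{equation}
In particular $Y(I^+,J^+)$ is singular, and Lemma~\ref{lem:rigid} applies to it by (A). When $f$ is even, changing the sign of a row or column of $Y$ affects neither $f(Y)$ nor the rank. So in all cases we may assume $Y(I^+,J^+)=\widehat\Omega(I^+,J^+)$. Then $Y(I,J)$ is nonsingular. By (B) with $\alpha=1$, the $r$ rows $I\cup R_1$ of $Y$ are independent, and hence span its row space. With \eqref{eq:ranka}, this gives $\rank Y(:,J^+)\leq a$. Symmetrically, $\rank Y(I^+,:)\leq a$.

For every row $i\notin I^+$, Lemma~\ref{lem:rigid} now applies to $Y(I\cup\{i\},J^+)$. Since the rows in $I$ agree with $\widehat\Omega$ and have no zero entry, it gives $Y(i,J^+)=\pm\widehat\Omega(i,J^+)$. The minus sign occurs only if $f$ is even, and we then change the sign of row $i$. Treat the columns in the same way. Now $Y$ and $\widehat\Omega$ agree on all anchor rows and columns, so
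\[
Y-\widehat\Omega=Y-Y(:,J)Y(I,J)^{-1}Y(I,:)
\]
has rank $\rank(Y)-a\leq b$. Its restriction to the rows and columns of $\Omega_1$ satisfies \eqref{eq:Z}, and Step~1 gives a solution of the system.
\end{proof}

\subsection{NP-hardness with \texorpdfstring{$r$}{r} fixed and W[1]-hardness}

A \emph{$K$-partite formula} is a CNF formula in variables $x_{k,j}$, $k\in[K]$, $j\in[N]$, in which each clause has at most one literal from each class $\{x_{k,1},\dots,x_{k,N}\}$. An assignment is \emph{monotone} if $x_{k,1}\geq\dots\geq x_{k,N}$ for all $k$.

\begin{lemma}\label{lem:formula}
Given a $K$-partite formula $\Phi$ and $r\geq28dK+7$, one can efficiently construct an instance $(\widehat X,r)$ with the following properties. If it is a yes-instance, then $\Phi$ is satisfiable. If $\Phi$ has a monotone satisfying assignment, then it is a yes-instance. When $f$ has a strong partial symmetry, the assignment need not be monotone.
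\end{lemma}

\begin{proof}
\textbf{The reduction.} Write $A^+,D^+,\beta_i^+,\gamma_j^+$ for the data of Lemma~\ref{lem:gadget}, and $A^-,D^-,\beta_i^-,\gamma_j^-$ for the same data with the order of $[N]$ reversed. We build a system with an unknown $w_c$ for each clause and an unknown $h_{k,j}$ for each variable. Each unknown consists of $2K$ blocks in $\R^d$, indexed by $(k,\sigma)\in[K]\times\{+,-\}$.

If clause $c$ contains $x_{k,i}$ with sign $\sigma$, assign the pair $(0,\beta_i^\sigma)$ to block $(k,\sigma)$ of $w_c$, and set $\Omega_{c,(k,j)}=A^\sigma_{ij}$ for all $j$. Assign the pair $\big((\gamma_j^+,0),(0,\gamma_j^-)\big)$ to the double block $(k,\pm)$ of $h_{k,j}$. All other blocks of the $w_c$ and double blocks of the $h_{k,j}$ get the pair $(0,0)$, and all other entries of $\Omega$ are zero. Let $X=f(\Omega)$.

At each of these block positions, impose the tests of Lemma~\ref{lem:tests} and mark the coordinates of the pairs. A nonconstant semialgebraic function is not periodic, so there is a rational $o$ with $f(o)\neq f(o+1)$. Impose on each $w_c$ the \emph{clause test} $f(o+y)=f(o+1)$, where $y$ is the sum of the first coordinates of its blocks. This system has $a_0=b=2dK$ and $L=4dK+1$. Let $\widehat X$ be given by Theorem~\ref{thm:system}.

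\textbf{From an assignment to a decomposition.} Let the double block $(k,\pm)$ of $h_{k,j}$ be $(\gamma_j^+,0)$ if $x_{k,j}=0$, and $(0,\gamma_j^-)$ if $x_{k,j}=1$. In each clause $c$, choose one true literal, say $x_{k,i}$ with sign $\sigma$, and let block $(k,\sigma)$ of $w_c$ be $\beta_i^\sigma$. Set all other blocks to zero. All tests are passed. The only inner products with $w_c$ that can be nonzero are $w_c^\top h_{k,j}=D^\sigma_{ij}$ for $x_{k,j}\neq x_{k,i}$. Here $j\neq i$. If the assignment is monotone, then moreover $j>i$ for $\sigma=+$ and $j<i$ for $\sigma=-$. By Lemma~\ref{lem:gadget}, we have a marked solution.

\textbf{From a decomposition to an assignment.} Take a solution of the system. By Lemma~\ref{lem:tests}, $h_{k,j}$ equals $((1-\mu_{k,j})\gamma_j^+,\mu_{k,j}\gamma_j^-)$ on its own double block, with $\mu_{k,j}\in\Lambda$, and vanishes elsewhere. Set $x_{k,j}=1$ exactly when $\mu_{k,j}=1$. By the clause test, each $w_c$ has a nonzero block. This block equals $\lambda\beta_i^\sigma$ with $\lambda\in\Lambda\setminus\{0\}$, where $x_{k,i}$ occurs in $c$ with sign $\sigma$. Then $w_c^\top h_{k,i}$ is $\lambda(1-\mu_{k,i})D^+_{ii}$ if $\sigma=+$, and $\lambda\mu_{k,i}D^-_{ii}$ if $\sigma=-$. The coefficient lies in $\Lambda$, so it is zero by \eqref{eq:G2}. Hence the literal is true.
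\end{proof}

\begin{theorem}\label{thm:hard}
Let $f$ be admissible. If $f$ has a strong partial symmetry, then \NMD$(f)$ is NP-hard for every fixed $r\geq84d+7$. If $f$ has any partial symmetry, then \NMD$(f)$ is W[1]-hard in $r$, and under ETH it cannot be solved in time $F(r)N^{o(r)}$ on inputs of size $N$.
\end{theorem}

\begin{proof}
Given a 3-CNF formula, replace each variable $x_j$ by three copies, linked by the implications $x_{1,j}\Rightarrow x_{2,j}$, $x_{2,j}\Rightarrow x_{3,j}$ and $x_{3,j}\Rightarrow x_{1,j}$. Use the $k$th copy for the $k$th literal of each clause. The result is an equisatisfiable $3$-partite formula, and Lemma~\ref{lem:formula} proves the first claim.

For the second claim, we reduce from $k$-\textsc{Clique} in a graph on $[N]$. Use $2k$ classes of variables $x_{l,j}$ and $y_{l,j}$, with $l\in[k]$ and $j\in[N+1]$. Take the unit clauses $x_{l,1}$ and $\neg x_{l,N+1}$, the clauses expressing $x_{l,j}\Leftrightarrow y_{l,j}$, and the clauses
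\[
\neg x_{l,i}\vee y_{l,i+1}\vee\neg x_{l',j}\vee y_{l',j+1}
\]
for all $l\neq l'$ and all vertices $i,j$ that are equal or nonadjacent. In a satisfying assignment, each $l$ has an index $v_l$ with $x_{l,v_l}=1$ and $x_{l,v_l+1}=0$, and these indices form a clique. Conversely, a clique $v_1,\dots,v_k$ gives the monotone satisfying assignment in which $x_{l,j}=y_{l,j}=1$ exactly when $j\leq v_l$. Lemma~\ref{lem:formula} yields an equivalent instance with $r=56dk+7$. Finally, \textsc{Clique} is W[1]-hard and has no $F(k)N^{o(k)}$ algorithm under ETH~\cite{chen}.
\end{proof}

\section{Tractable algorithms for ExactNMD}\label{sec:alg}

In this section, every fiber of $f$ has at most $\kappa$ points. The algorithms receive the sets $f^{-1}(X_{ij})$, just as the algorithm of~\cite{GSSV} receives the roots of the entries. We count arithmetic operations and comparisons.

The following terms are adapted from~\cite{FPST}. A pair $(A,B)$ of real $N\times N$ matrices is a \emph{semi-ladder} of order $N$ if
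\[
f(A_{ii})\neq f(B_{ii})\ \text{ for all } i,\qquad f(A_{ij})=f(B_{ij})\ \text{ for all } i<j.
\]
It is a \emph{co-matching} if the equality also holds for $i>j$. Let $\ell_f(r)$ and $c_f(r)$ be the suprema of the orders of semi-ladders and of co-matchings, respectively, in which both matrices have rank at most $r$. If $f$ is admissible and one of these functions is finite for all $r$, then it is computable, because the existence of a pattern of a given order is decidable by quantifier elimination.

\subsection{Polynomial time with fixed rank}

The first algorithm is that of~\cite{GSSV}, with $c_f(r)$ in place of the dimension of the space of symmetric matrices. Its analysis is the Helly argument behind~\cite[Lemma~3]{FPST}.

\begin{theorem}\label{thm:xp}
If $c=c_f(r)$ is finite, then \NMD$(f)$ with rank $r$ can be solved in $\cO\big((mn)^{r+1}m^{c}\big)$ operations, where the constant depends on $r$, $c$ and $\kappa$.
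\end{theorem}

\begin{proof}
Let $Y$ be a solution of rank $k\leq r$, let $Y(I,J)$ be a nonsingular submatrix of order $k$, and put $w_i^\top=Y(i,J)$. The \emph{candidates} for column $j$ are the at most $\kappa^k$ vectors $h$ with $f(Y(I,J)h)=X(I,j)$. A candidate \emph{fits} row $i$ if $f(w_i^\top h)=X_{ij}$. The candidate $Y(I,J)^{-1}Y(I,j)$ fits all rows.

Let $P\subset[m]$ be minimal such that every candidate that fits the rows in $P$ fits all rows. By minimality, for each $i\in P$ there is a candidate $h^{(i)}$, for some column $j(i)$, that fits the rows in $P\setminus\{i\}$ and does not fit row $i$. The matrices $(w_i^\top h^{(i')})$ and $(Y_{i,j(i')})$, indexed by $i,i'\in P$, form a co-matching. Hence $|P|\leq c$.

The algorithm enumerates $k$, $I$, $J$, $P$ and the entries of $Y(I\cup P,J)$. For each column, it picks any candidate that fits the rows in $P$, and it collects these in a matrix $H$. For each row $i$, it then searches the preimages of $X(i,J)$ for a vector $w$ with $f(w^\top H)=X(i,:)$. A branch that succeeds produces a decomposition. In the branch that agrees with $Y$, the chosen candidates fit all rows, so that branch succeeds.
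\end{proof}

\subsection{A fixed-parameter tractable algorithm}

Algorithm~\ref{alg} does not enumerate index sets. As in~\cite{FPST}, it lets each failed attempt select the next index. It maintains a guess $G$ for a submatrix $Y(P,J)$ of the solution and starts from $P=J=\emptyset$. If no call halts with an output, the answer is no.

\begin{algorithm}[ht]
\caption{\textsc{Search}$(P,J,G)$}\label{alg}
\begin{algorithmic}[1]
\If{$|J|>r$} \Return \EndIf
\State For each column $j$, find $h_j$ with $f(Gh_j)=X(P,j)$, so that $H=(h_j)$ has $H(:,J)=I_{|J|}$. \label{l:col}
\If{some column $j$ has no such vector}
\State Call \textsc{Search}$(P,J\cup\{j\},(G\ \ y))$ for every $y$ with $f(y)=X(P,j)$, and \Return
\EndIf
\State For each row $i$, find $w_i$ with $f(w_i^\top H)=X(i,:)$. \label{l:row}
\If{some row $i$ has no such vector}
\State Call \textsc{Search}$\big(P\cup\{i\},J,\binom{G}{y^\top}\big)$ for every $y$ with $f(y^\top)=X(i,J)$, and \Return
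\EndIf
\State Output $Y=(w_i^\top h_j)$ and halt.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fpt}
If $\ell=\ell_f(r)$ is finite, then Algorithm~\ref{alg} solves \NMD$(f)$ in $\cO(mn)$ operations, where the constant depends on $r$, $\ell$ and $\kappa$.
\end{theorem}

\begin{proof}
A column $y$ is added only when it is not of the form $Gh$, so the columns of $G$ are always independent. In particular, each search in line~\ref{l:col} involves at most $\kappa^r$ vectors. The same holds in line~\ref{l:row}, because $H(:,J)$ is the identity. Any output is a solution. If a solution $Y$ exists, the branch with $G=Y(P,J)$ never has $|J|>r$, so it can end only with an output. It remains to bound the depth of every branch.

Consider $T$ consecutive calls that add rows $i_1,\dots,i_T$, with guesses $y_1,\dots,y_T$. Let $H_t$ be the matrix $H$ in the $t$th of these calls. Since row $i_t$ fails in line~\ref{l:row}, there is a column $j_t$ with $f(y_t^\top H_t(:,j_t))\neq X_{i_tj_t}$. On the other hand, $f(y_s^\top H_t)=X(i_s,:)$ for $s<t$. Hence
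\[
A_{st}=y_s^\top H_t(:,j_t),\qquad B_{st}=y_s^\top H_T(:,j_t),\qquad s,t\in[T-1],
\]
is a semi-ladder, and $T\leq\ell+1$. At most $r+1$ columns are added, so the depth is at most $(r+1)(\ell+2)$. The number of calls is thus bounded in terms of $r$, $\ell$ and $\kappa$, and each costs $\cO(mn)$.
\end{proof}

\subsection{Bounding semi-ladders and co-matchings}

For a pair $A=WH$, $B=W'H'$ with inner dimension $r$, collect the $i$th rows of $W$ and $W'$ in $x_i\in\R^{2r}$, and the $j$th columns of $H$ and $H'$ in $y_j\in\R^{2r}$. Define
\[
\pi\big((w,w'),(h,h')\big)=(w^\top h,\,w'^\top h'),\qquad E=\{(s,t)\in\R^2: f(s)=f(t)\}.
\]
The pair is a semi-ladder exactly when
\begin{equation}\label{eq:ladder}
\pi(x_i,y_i)\notin E\ \text{ for all } i,\qquad \pi(x_i,y_j)\in E\ \text{ for all } i<j.
\end{equation}
We need the following fact of de Franchis type, which is proved in Appendix~\ref{app} for completeness.

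\begin{lemma}\label{lem:curve}
Let $U,V$ be irreducible quasi-affine complex varieties, $\cC$ a smooth irreducible affine curve, and $\pi:U\times V\to\cC$ a morphism. Suppose that $\pi(x',y)\neq\pi(x,y)\neq\pi(x,y')$ for some points $x,x',y,y'$. Then $\cC$ is isomorphic to $\C$ or to $\C\setminus\{0\}$. In the second case, $\pi$ is the product of a function on $U$ and a function on $V$.
\end{lemma}

\begin{theorem}\label{thm:structure}
Let $f$ be admissible with finite fibers. If $\ell_f(r)=\infty$ for some $r$, then $f$ has a partial symmetry. If $c_f(r)=\infty$ for some $r$, then $f$ has a strong partial symmetry.
\end{theorem}

\begin{proof}
\textbf{Step 1: An infinite pattern.}
Let $\R^*$ be a nonprincipal ultrapower of $\R$ over $\mathbb N$, and let $\mathbb K=\R^*[\sqrt{-1}]$. The field $\mathbb K$ is algebraically closed, has characteristic zero and has the cardinality of the continuum. It is therefore isomorphic to $\C$, and Lemma~\ref{lem:curve} holds over it. We extend semialgebraic sets to $\R^*$ by their defining formulas. Patterns of all finite orders give infinite sequences $x_i,y_i\in(\R^*)^{2r}$ that satisfy \eqref{eq:ladder}. In the case of co-matchings, $\pi(x_i,y_j)\in E$ also for $i>j$.

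By Noetherianity, we may pass to a subsequence for which the Zariski closures $U$ of $\{x_i\}$ and $V$ of $\{y_i\}$ in $\mathbb K^{2r}$ are minimal. Then every further subsequence is dense in $U$ and in $V$. Consequently $U$ and $V$ are irreducible, and after discarding finitely many terms all $x_i$ and $y_i$ are smooth points. Both varieties are stable under conjugation. Along any subsequence, the pairs $(x_i,y_j)$ with $i<j$ are dense in $U\times V$, since a polynomial that vanishes on them vanishes on each $\{x_i\}\times V$.

\medskip\noindent
\textbf{Step 2: The curve.}
As the fibers of $f$ are finite, $E$ lies in an algebraic curve $\Gamma$ defined over $\R$. By density, $\pi(U\times V)\subset\Gamma(\mathbb K)$. By \eqref{eq:ladder}, we have $\pi(x_2,y_2)\neq\pi(x_1,y_2)\neq\pi(x_1,y_1)$. So the closure of the image is an irreducible component of $\Gamma(\mathbb K)$. It is defined over $\C$ and stable under conjugation, and hence defined over $\R$.

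Let $\cC$ be the normalization of this component and $\nu$ the normalization map; both are defined over $\R$. On the smooth locus of $U\times V$, the map $\pi$ lifts to $\cC$. The lift is unique, so it commutes with conjugation, and the image $z_{ij}$ of $(x_i,y_j)$ lies in $\cC(\R^*)$. Let $S_0=\{z\in\cC(\R):\nu(z)\in E\}$. The extension of $S_0$ to $\R^*$ omits the points $z_{ii}$. It contains the points $z_{ij}$ with $i<j$, which take infinitely many values along any subsequence. By transfer, $S_0$ is an infinite proper subset of $\cC(\R)$.

By Lemma~\ref{lem:curve}, $\cC$ has genus zero and one or two places at infinity. Since it has real points, it is a real projective line with one real point, two real points, or two conjugate points removed. That is, it is a line, a punctured line, or a circle.

\medskip\noindent
\textbf{Step 3: The partial symmetry.}
If $\cC$ is a line, then $\nu=(p,q)$ is a pair of real polynomials and $S=S_0$. This is a strong partial symmetry, and both claims hold.

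Otherwise $\cC$ is a group, and Lemma~\ref{lem:curve} gives $z_{ij}=\alpha_i\beta_j$ with $\alpha_i=z_{i1}$ and $\beta_j=z_{1j}/z_{11}$ in $\cC(\R^*)$. For the circle, let $(p,q)=\nu(\cos u,\sin u)$. For the punctured line, pass to a subsequence on which the $\alpha_i$ and the $\beta_j$ have constant signs. Replacing the coordinate $z$ by $-z$ if necessary, we may take all of them positive. Then $S_0$ meets $(0,\infty)$ in an infinite proper subset, and we let $(p,q)=\nu(e^u)$. In both cases $(p,q)$ is a partial symmetry, which proves the first claim.

\medskip\noindent
\textbf{Step 4: Co-matchings.}
Suppose that we started from co-matchings and that $\cC$ is not a line. By transfer, for every $N$ there are real numbers $a_i,b_j$, $i,j\in[N]$, such that
\[
a_i+b_j\in S\iff i\neq j.
\]
The $a_i$ are distinct, and we may assume $a_1<\dots<a_N$. The set $\R\setminus S$ is open and has finitely many components, counted modulo $2\pi$ for the circle. So all components have length at least some $\theta>0$. For $1<j<N$, the component containing $a_j+b_j$ lies between $a_{j-1}+b_j$ and $a_{j+1}+b_j$. It is therefore bounded, and $a_{j+1}-a_{j-1}\geq\theta$.

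For the circle, we may take all $a_i$ in $[0,2\pi)$, which is impossible for large $N$. So $\cC$ is the punctured line. Let $j=\lceil N/2\rceil$ and $N\to\infty$. The point $a_j+b_j$ stays in the finitely many bounded components of $\R\setminus S$. Hence the points $a_1+b_j$ and $a_N+b_j$ of $S$ tend to $-\infty$ and $+\infty$. Since $S$ is a finite union of points and intervals, $\R\setminus S$ is bounded.
\end{proof}

For analytic functions there is a direct argument, which goes beyond the semialgebraic setting.

\begin{theorem}\label{thm:analytic}
Let $f$ be real analytic on $\R$ and definable in an o-minimal expansion of the real field that has analytic cell decomposition. Then $\ell_f(r)<\infty$ for all $r$.
\end{theorem}

\begin{proof}
The function $\Theta(x,y)=f(w^\top h)-f(w'^\top h')$ is analytic and definable. We prove the following by induction on $e$: for every definable family of subsets of $\R^{2r}$ of dimension at most $e$, the semi-ladders whose points $x_i$ all lie in one member have bounded order. For $e=-1$ the sets are empty, and $e=2r$ gives the theorem.

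By analytic cell decomposition, each member is a union of boundedly many connected analytic manifolds, and these again form definable families. A fixed fraction of the $x_i$ lie in one such manifold $M$. Keep only these indices, and let $j$ be the largest. The function $\Theta(\cdot,y_j)$ is nonzero at $x_j\in M$, so its zero set in $M$ has dimension at most $e-1$. This zero set contains all the other remaining $x_i$. The zero sets of this form with dimension at most $e-1$ make up a definable family, to which the induction hypothesis applies.
\end{proof}

\section{Complexity of ExactNMD}\label{sec:main}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $f$ be admissible.
\begin{enumerate}
\item[(a)] If $f$ has no partial symmetry, then \NMD$(f)$ can be solved in $F(r)\,mn$ operations.
\item[(b)] If $f$ has a partial symmetry but no strong one, then \NMD$(f)$ can be solved in polynomial time for each fixed $r$. It is W[1]-hard in $r$, and under ETH it cannot be solved in time $F(r)N^{o(r)}$ on inputs of size $N$.
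\item[(c)] If $f$ has a strong partial symmetry, then there is $r_0$ such that \NMD$(f)$ is NP-hard for every fixed $r\geq r_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:hard}. For constant $f$ the problem is trivial. If $f$ is nonconstant but constant near a point $c$, then $(u,c)$ is a strong partial symmetry. So in (a) and (b) we may assume that the fibers are finite. Theorem~\ref{thm:structure} gives $\ell_f(r)<\infty$ in case (a) and $c_f(r)<\infty$ in case (b), for all $r$. Theorems~\ref{thm:fpt} and~\ref{thm:xp} then apply.
\end{proof}

\begin{remark}[Bit complexity]
The upper and lower bounds hold in the same model. For admissible $f$, finite fibers can be computed in polynomial time. By Cramer's rule, every decision of the two algorithms is a polynomial equality in $\cO(r^2)$ points of these fibers. Hence the algorithms take polynomial time on a Turing machine for fixed $r$. If the entries of $X$ have degree at most $\Delta$, then Algorithm~\ref{alg} is FPT in $r+\Delta$, and thus in $r$ for rational inputs. The W[1]-hardness also holds for the parameter $r+\Delta$, because our reduction has $\Delta\leq F(r)$.
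\end{remark}

For piecewise linear functions, the criterion takes a simple form.

\begin{corollary}\label{cor:pl}
Let $f$ be continuous and piecewise linear, with finitely many pieces and rational data. If $f$ is constant, strictly monotone, or a strictly monotone function of $|t-c|$ for some $c$, then \NMD$(f)$ is FPT in $r$ on rational matrices. Otherwise it is NP-hard on rational matrices for every fixed $r\geq343$.
\end{corollary}

\begin{proof}
In the three listed cases, $S$ is $\R$, the zero set of $p-q$, or the zero set of $(p-c)^2-(q-c)^2$. By analyticity, there is no partial symmetry.

Conversely, suppose that $f$ is neither constant nor strictly monotone, and has no partial symmetry with $p,q$ affine and rational. Then $f$ is not flat, so it has a strict local extremum. At any such point $c$, there is a rational $\xi>0$ with $f(c+u)=f(c-\xi u)$ for small $u>0$, and hence for all $u\in\R$. If $\xi\neq1$, iterating this identity or its inverse gives $f\equiv f(c)$ by continuity. So $f$ is symmetric about each of its local extrema. Two such symmetries would make $f$ periodic. Hence $c$ is unique, and $f$ is a strictly monotone function of $|t-c|$.

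Every function outside the list thus has an affine rational partial symmetry. Lemma~\ref{lem:gadget} then holds with $d=4$, and Theorem~\ref{thm:hard} gives the bound $343$. All constants in the reduction can be chosen rational, and $f$ and $o(\cdot)$ map rational numbers to rational numbers. So the instances are rational.
\end{proof}

\begin{corollary}\label{cor:analytic}
Let $f$ be one of
\[
\tfrac t2\big(1+\operatorname{erf}(t/\sqrt2)\big)\ \text{ (GELU)},\qquad \frac{t}{1+e^{-t}}\ \text{ (SiLU)},\qquad t\tanh\log(1+e^t)\ \text{ (Mish)}.
\]
Given the sets $f^{-1}(X_{ij})$ for a real matrix $X$, Algorithm~\ref{alg} finds a decomposition of rank at most $r$, or reports that none exists, in $\cO(mn)$ operations, where the constant depends only on $r$.
\end{corollary}

\begin{proof}
These functions are analytic and nonconstant. They are definable in the Pfaffian closure of the real field, which is o-minimal and has analytic cell decomposition~\cite{speissegger,LS}. Their fibers are therefore finite and of bounded size, and Theorems~\ref{thm:analytic} and~\ref{thm:fpt} apply.
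\end{proof}

\paragraph{The three examples.}
For the functions $f_k$ in \eqref{eq:fk}, the set $E$ consists of the diagonal, the arc $s^2=-t+(-t)^k$ with $s\geq0\geq t$, and the mirror image of this arc. A partial symmetry is analytic, nonconstant and not contained in the diagonal. Up to exchanging $p$ and $q$, it therefore satisfies $p^2=-q+(-q)^k$ identically.
\begin{itemize}
\item For $k=1$, the pair $(u,-u^2/2)$ has $S=\{-2\}\cup[0,\infty)$. So $f_1$ is in class (c).
\item For $k=2$, the identity reads $(q-\frac12-p)(q-\frac12+p)=\frac14$. Both factors are units, and the units of $\R[u]$ and of $\R[\cos u,\sin u]$ are constant. In $\R[e^u,e^{-u}]$ they are monomials, so $(p,q)$ runs once along a branch of the hyperbola. On the branch $t\leq0$ the set $S$ is a half-line, and on the other branch it is finite. So $f_2$ is in class (b).
\item For $k=3$, the curve has genus one. It has no nonconstant parametrization by rational functions of $u$, $e^u$ or $e^{\sqrt{-1}u}$. So $f_3$ is in class (a).
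\end{itemize}

\paragraph{Discussion.}
Both alternatives in the definition of a strong partial symmetry are needed. Let $\psi\neq\mathrm{id}$ be a piecewise linear homeomorphism with rational data that is the identity outside $(2,3)$, and let $f=\psi/(1+\psi^2)$. Off the diagonal, $E$ is the set $\psi(s)\psi(t)=1$. It consists of arcs of hyperbolas, so there is no polynomial partial symmetry. Yet $(e^u,e^{-u})$ is a partial symmetry with $\R\setminus S$ bounded.

\section{Conclusion}\label{sec:concl}

We classified exact NMD, with the rank as the parameter, for all continuous semialgebraic functions. The power models are tractable because the identity $|t|=|-t|$ holds on the whole line. An identity $f(p(u))=f(q(u))$ that holds on an interval and fails elsewhere, with $p$ and $q$ in one of three algebras, makes the problem hard, and nothing else does (Theorem~\ref{thm:main}).

We did not optimize the rank in the reduction, and the smallest hard rank of $\max(t,-2t)$ remains to be found. Our bounds on $\ell_f$ and $c_f$ are not explicit. For functions that are not piecewise linear, the hard instances may have irrational algebraic entries, and we do not know whether restricting to rational inputs changes the classification. Discontinuous and periodic functions are not covered.

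\appendix
\section{Lemmas on singular matrices and on curves}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $\mathcal M$ be the set of singular matrices that are within $\rho$ of the pattern and have no vanishing minor of order $n-1$. It is a manifold of dimension $n^2-1$, and any $n^2-1$ entries are local coordinates on it. For each choice $\varphi=(\varphi_{ij})$ of one branch per entry, consider the semialgebraic set $\{M\in\mathcal M:\det\varphi(M)=0\}$. Its points that are not interior in $\mathcal M$ form a set of dimension less than $n^2-1$. Let $\mathcal E$ be the union of the Zariski closures of these finitely many smaller sets and of the singular matrices with a vanishing minor of order $n-1$.

Let $M$ and $B$ be as in the statement. Then $B=\varphi(M)$ for some $\varphi$, and $\det\circ\,\varphi$ vanishes on a neighborhood of $M$ in $\mathcal M$. The map $\varphi$ is a local diffeomorphism of $\R^{n\times n}$. So this neighborhood has a nonempty open subset $\mathcal N$ such that, for $M'\in\mathcal N$, no minor of $\varphi(M')$ of order $n-1$ vanishes. The gradients of $\det$ and of $\det\circ\,\varphi$ at $M'$ are both normal to $\mathcal N$. Hence, for a scalar $c(M')$,
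\[
\cof(\varphi(M'))_{ij}\;\varphi_{ij}'(M'_{ij})=c(M')\,\cof(M')_{ij}\qquad\text{for all } i,j.
\]
Both cofactor matrices have rank one and no zero entry, so the matrix $(\varphi'_{ij}(M'_{ij}))$ has rank one. The four entries of a $2\times2$ submatrix of $M'$ vary independently on $\mathcal N$. Varying one of them shows that each $\varphi'_{ij}$ is constant on some interval, and hence on its whole domain by analyticity. Thus
\[
\varphi_{ij}(t)=\lambda_i\mu_j(t+C_{ij})
\]
for nonzero numbers $\lambda_i,\mu_j$ and a matrix $C$.

Now $\det(M'+C)$ vanishes on $\mathcal N$, which is Zariski dense in the irreducible hypersurface $\det=0$. It is therefore divisible by $\det M'$, and comparing the terms of degree $n$ gives $\det(M'+C)=\det M'$ as polynomials. The terms of degree $n-1$ give $\sum_{i,j}C_{ij}\cof(M')_{ij}=0$, so $C=0$.

We have shown that $B_{ij}=\lambda_i\mu_jM_{ij}$, and that $f(\lambda_i\mu_j\omega)=f(\omega)$, where $\omega$ is the pattern value at $(i,j)$. By the choice of $\omega_\pm$, we have $|\lambda_i\mu_j|\leq1$ at the positions of $\omega_+$, and $|\lambda_i\mu_j|\geq1$ at the positions of $\omega_-$.

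Choose any four rows and four columns, one of each type. The product of the $\lambda_i\mu_j$ over the four positions of $\omega_+$ equals the product over the four positions of $\omega_-$. So all eight factors have absolute value one. These positions form a cycle through the chosen rows and columns, and hence $|\lambda_i\mu_j|=1$ at all sixteen positions. As the choice was arbitrary, this holds for all $i,j$, and we can rescale so that $\lambda_i,\mu_j\in\{\pm1\}$. If $f$ is not even, then $\lambda_i\mu_j=1$ at the positions of $\omega_0$. These form another such cycle, so $B=M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
The last assertion is Rosenlicht's lemma: a nowhere vanishing regular function on a product of two irreducible varieties is a product of functions on the factors~\cite{rosenlicht}.

For the first assertion, recall that any two points of an irreducible variety lie on an irreducible curve~\cite[\S6]{mumford}. Passing to the normalizations of such curves through $x,x'$ and through $y,y'$, we may assume that $U$ and $V$ are smooth curves. For all but finitely many $v\in V$, the map $\pi(\cdot,v)$ separates $x$ from $x'$. Since $\pi(x,\cdot)$ is not constant, we obtain uncountably many nonconstant morphisms $U\to\cC$.

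Each of them extends to a surjection $\overline U\to\overline{\cC}$ of the smooth completions. The pullback of each point of $\overline{\cC}\setminus\cC$ is a divisor supported on the finite set $\overline U\setminus U$. There are countably many such divisors, and countably many homomorphisms $H_1(\overline U,\Z)\to H_1(\overline{\cC},\Z)$. So two distinct morphisms $\psi,\psi'$ have the same pullbacks of these points and induce the same homomorphism.

If $\overline{\cC}$ has positive genus, then $\psi$ and $\psi'$ induce the same map of Jacobians. They also agree at one point, because $\overline{\cC}\setminus\cC$ is nonempty. Since the Abel--Jacobi map of $\overline{\cC}$ is injective, $\psi=\psi'$. If $\overline{\cC}$ has genus zero and $\cC$ omits at least three points, place three of them at $0$, $1$ and $\infty$. Then $\psi/\psi'$ has no zeros or poles and takes the value $1$, so again $\psi=\psi'$. Both cases are contradictory. Hence $\cC$ is a projective line with one or two points removed.
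\end{proof}

\end{document}
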